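# A sharp converse to the convex order criterion in agency models with a fixed utility function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first order agency problem with limited liability and a participation inequality is considered, for information systems with integrable scores. By results of Kim and of Budde and Gaffke, a score which is larger in the convex order gives a lower cost for every agent. We determine how much of the converse holds for a single utility function $U$. Suppose that there is one task, and that one system is at least as cheap as another for $U$, at all reservation utilities and all nonnegative marginal disutilities. Then, for every other agent, it provides at no greater cost a fraction $\kappa(U)$ of the incentives of the other system. For bounded $U$ without a linear piece, the best constant is $\kappa(U)=U(\bar u/U'(0))/\bar u$, where $\bar u=\sup U$. This is $1-1/e$ under constant absolute risk aversion. The best constant is one for bounded $U$ with a linear piece, and zero for unbounded $U$. For a class of regular utility functions which contains the usual ones, systems with two and three signals show sharpness. We also obtain the best constant between any two bounded utility functions with hyperbolic absolute risk aversion. With two tasks and nonnegative marginal disutilities, no regular utility function admits a positive constant.

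**Key words:** Convex order, information systems, moral hazard, risk aversion, sharp constants

## 1. Introduction

Let $S$ be an integrable real random variable with mean zero, called a *score*. Let $U$ be a *utility function*, by which we mean a continuous, concave, nondecreasing function on $[0,\infty)$ with $U(0)=0$ and $\bar u=\sup U\in(0,\infty]$. Put $\Phi(u)=\inf\{s\ge0:U(s)\ge u\}$, where $\inf\emptyset=\infty$. We study the value $c_U(S;\alpha,\beta)$ of the problem

$$\text{minimize}\quad \mathrm E\,\Phi(f) \tag{1.1a}$$

over all *contracts*, i.e., random variables $f\ge0$ with $f$ and $fS$ integrable, subject to

$$\mathrm E f\ge\alpha, \tag{1.1b}$$

$$\mathrm E(fS)=\beta. \tag{1.1c}$$

This is the principal's problem in the standard agency model under the first order approach. Here $S$ is the score function of an information system at the desired action, and $f$ is the utility which the agent derives from the wage. Wages and utilities are counted from the minimum wage, and a wage ceiling is expressed by letting $U$ be constant beyond it. The number $\alpha$ is the required utility level. The *incentive* $\beta$ is the marginal disutility of effort, so that $\beta\ge0$. We write $S\succeq_U\tilde S$ if

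$$c_U(S;\alpha,\beta)\le c_U(\tilde S;\alpha,\beta)\quad\text{for all }\alpha\in\mathbb R,\ \beta\ge0. \tag{1.2}$$

Kim (1995) found that the convex order relation $\tilde S\le_{\rm cx}S$ implies (1.2). Budde & Gaffke (1999), Theorems 3.2 and 4.1, gave a proof by Fenchel duality and an extension to several tasks. Their theorems keep the utility function fixed, although the order in the hypothesis makes no reference to it. We ask by how much this hypothesis exceeds what is needed for the given agent.

When the comparison is required for *all* agents, the necessary and sufficient condition is known to be the linear convex, or zonotope, order (cf. Chen (2025), Xia (2025), and for teams the related order of Whitmeyer & Zhao (2026)). Xia also shows that it suffices to test a risk neutral agent whose wage is bounded on both sides, in our notation $U_0(s)=\min\{s,1\}$. For restricted classes of problems, Kim's criterion is known not to be necessary. Fagart & Sinclair-Desgagné (2007) refine it by taking account of downside risk, and Larmande (2014) obtains a weaker criterion for the binomial model with binding limited liability. We are not aware of an earlier result which measures the gap, or which identifies the agents for whom it vanishes.

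To measure the gap, let $W$ be a second utility function. Denote by $\kappa(U,W)$ the supremum of all $k\in[0,1]$ such that $S\succeq_U\tilde S$ always implies $S\succeq_W k\tilde S$, i.e.,

$$c_W(S;\alpha,k\beta)\le c_W(\tilde S;\alpha,\beta)\quad\text{for all }\alpha\in\mathbb R,\ \beta\ge0. \tag{1.3}$$

Mixing a contract with its mean shows that (1.3) persists when $k$ is decreased. Put $\kappa(U)=\inf_W\kappa(U,W)$. This is the share of the incentives which is guaranteed when a system selected for $U$ is used for an unknown agent. It will turn out to be also the largest $k\in[0,1]$ for which $S\succeq_U\tilde S$ implies $k\tilde S\le_{\rm cx}S$.

Say that $U$ has a *linear piece* if it is affine with positive slope on some interval. Our main result is the formula

$$\kappa(U)=\begin{cases}1,&\text{if $U$ is bounded and has a linear piece,}\\[1mm] \dfrac1{\bar u}\,U\Big(\dfrac{\bar u}{U'(0)}\Big),&\text{if $U$ is bounded and has no linear piece,}\\[2mm] 0,&\text{if $U$ is unbounded,}\end{cases} \tag{1.4}$$

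where $\bar u/\infty=0$. Some values are as follows.

| Utility | $\kappa(U)$ |
|---|---|
| quadratic, up to satiation | $3/4$ |
| constant absolute risk aversion | $1-1/e$ |
| constant relative risk aversion $\gamma>1$, positive minimum wage | $1-(1-1/\gamma)^{\gamma-1}$ |
| $\log(1+s)$ or $\sqrt s$ | $0$ |

Section 2 gives a dual description of (1.2). The lower bounds in (1.4) are derived in Section 3, and the examples which match them are constructed in Section 4. In Section 5 we determine the order $\succeq_U$ and the constants $\kappa(U,W)$ for bounded utility functions with hyperbolic absolute risk aversion. Section 6 treats two tasks.

## 2. Preliminaries: The cost order of a single agent

Let $\varphi$ be the right derivative of $\Phi$ on $[0,\bar u)$, and let $\nu$ be the image under $\varphi$ of Lebesgue measure on $(0,\bar u)$. The measure $\nu$ is concentrated on $(0,\infty)$ and has total mass $\bar u$. The smallest point of its support is $v_0=\varphi(0)=1/U'(0)$. It has an atom if and only if $U$ has a linear piece. The conjugate function of $\Phi$ is

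$$\Psi(v)=\sup_{u\ge0}\,(uv-\Phi(u))=\sup_{s\ge0}\,(vU(s)-s)=\int(v-y)_+\,\nu(\mathrm dy),\quad v\in\mathbb R. \tag{2.1}$$

We write $\Phi_W,\Psi_W$ for the functions belonging to $W$.

The order $\succeq_U$ does not depend on the units of money and utility. Thus we may assume $\bar u\in\{1,\infty\}$ and $v_0\in\{0,1\}$ whenever convenient. For bounded $U$ we put

$$\hat U(s)=U\big(s\bar u/U'(0)\big)/\bar u .$$

If $U'(0)<\infty$, this is the version of $U$ with $\bar u=v_0=1$. Otherwise $\hat U=0$.

We call $U$ *regular* if $\nu$ has a Lebesgue density $\rho$ which is positive and finite on $(v_0,\infty)$ and satisfies, for some $K\ge1$,

$$\rho(v)\le K\rho(v')\quad\text{whenever } v,v'>v_0,\ \tfrac12\le v/v'\le2. \tag{2.2}$$

For example, let $U$ be three times differentiable on $(0,\infty)$, with $U'>0>U''$ and $U'(\infty)=0$. At $v=1/U'(s)$ one has $\rho=-U'^3/U''$ and $\mathrm d\log\rho/\mathrm d\log v=U'U'''/U''^2-3$. So $U$ is regular if the ratio of absolute prudence to absolute risk aversion is bounded. All the utility functions in the table are regular (for the quadratic one see Section 5).

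By conditioning, contracts may be taken to be functions of $S$, so only the distribution $Q$ of $S$ matters. Any $Q$ with mean zero is the score distribution at $a^0$ of an information system, namely of the probability measures

$$P_a(\mathrm dx)\ \propto\ \big(1+(a-a^0)x\big)_+\,Q(\mathrm dx). \tag{2.3}$$

If $Q$ has finite support and the actions are restricted to a small neighbourhood of $a^0$, then $P_a$ is affine in $a$. For a convex differentiable disutility, the first order condition is then equivalent to global incentive compatibility. The same holds for vector valued scores.

For a score $S$ put $\pi_S(t)=\mathrm E(S-t)_+-(-t)_+$. This equals $\mathrm E(S-t)_+$ for $t\ge0$ and $\mathrm E(t-S)_+$ for $t\le0$. Given two scores, we denote

$$D=\pi_S-\pi_{\tilde S}.$$

The function $D$ is continuous and vanishes at $\pm\infty$. The relation $\tilde S\le_{\rm cx}S$ is equivalent to $D\ge0$. For $\lambda\ge0$ and $\mu>0$, let $\tau_{\lambda,\mu}$ be the image of $\nu$ under $v\mapsto(v-\lambda)/\mu$.

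**Lemma 2.1.** *Assume that $U$ is bounded, or that $U$ is regular and $S,\tilde S$ take finitely many values. The following are equivalent.*

(a) $S\succeq_U\tilde S$.

(b) $\mathrm E\Psi(\lambda+\mu\tilde S)\le\mathrm E\Psi(\lambda+\mu S)$ *for all* $\lambda\ge0$, $\mu>0$.

(c) $\int D\,\mathrm d\tau_{\lambda,\mu}\ge0$ *for all* $\lambda\ge0$, $\mu>0$.

*Proof.* By (2.1), the difference of the two sides in (b) is $\mu\int D\,\mathrm d\tau_{\lambda,\mu}$. Hence (b) and (c) are equivalent.

We use Theorem 3.2 of Budde & Gaffke (1999). It states that

$$c_U(S;\alpha,\beta)=\sup_{\lambda\ge0,\ \mu\in\mathbb R}\{\lambda\alpha+\mu\beta-\mathrm E\Psi(\lambda+\mu S)\}, \tag{2.4}$$

provided that $\Psi$ is finite, $\Psi(2v)=O(\Psi(v))$ as $v\to\infty$, and $\mathrm E\Psi(|S|)<\infty$. For bounded $U$ these conditions follow from $\Psi(v)/v\to\bar u$. For regular $U$ the function $\varphi$ is unbounded, so $\Psi$ is finite. Moreover, (2.2) gives $\Psi(2v)\le2v\,\nu([v_0,2v_0])+4K\Psi(v)$ for $v>v_0$, and $v=O(\Psi(v))$ by convexity. Thus (2.4) applies in both cases.

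If $\beta\ge0$ and $\mu<0$, then by Jensen's inequality the expression in braces is at most its value at $(\lambda,0)$, which does not involve $S$. Hence (b) implies (a).

Assume (a), and fix $\lambda\ge0$, $\mu>0$. Let $\tilde f$ be the left derivative of $\Psi$ at $\lambda+\mu\tilde S$. This is a bounded nondecreasing function of $\tilde S$, so $\beta=\mathrm E(\tilde f\tilde S)\ge0$. With $\alpha=\mathrm E\tilde f$, we obtain from (2.4), (a), and the equality case of Young's inequality,

$$\lambda\alpha+\mu\beta-\mathrm E\Psi(\lambda+\mu S)\le c_U(S;\alpha,\beta)\le\mathrm E\Phi(\tilde f)=\lambda\alpha+\mu\beta-\mathrm E\Psi(\lambda+\mu\tilde S).$$

This is (b). □

The next lemma records the known results mentioned in the introduction, in the generality needed here.

**Lemma 2.2.** *If $\tilde S\le_{\rm cx}S$, then $S\succeq_W\tilde S$ for every utility function $W$. For $W=U_0$ the converse holds. Consequently,*

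$$\kappa(U)=\kappa(U,U_0)=\sup\{k\in[0,1]:\ S\succeq_U\tilde S\text{ always implies }k\tilde S\le_{\rm cx}S\}.$$

*Proof.* By Strassen (1965), the two scores can be realized on one space with $\mathrm E(S\mid\tilde S)=\tilde S$. Let $\tilde f$ be a contract of finite cost which is a function of $\tilde S$. Put $f_m=\mathrm E(\min\{\tilde f,m\}\mid S)$. Under $S$, this contract has the mean and the incentive which $\min\{\tilde f,m\}$ has under $\tilde S$. Its cost is at most $\mathrm E\Phi_W(\tilde f)$.

If $W$ is bounded, take $m=\sup W$. If $W$ is unbounded, we may assume $S\ne0$, since otherwise $\tilde S=0$. Then bounded contracts can meet any constraints (1.1b), (1.1c). So $c_W(S;\cdot,\cdot)$ is a finite convex function on $\mathbb R^2$, hence continuous, and we let $m\to\infty$.

For $U_0$, the measure $\tau_{\lambda,\mu}$ is the unit mass at $(1-\lambda)/\mu$, which can be any real number. Lemma 2.1 gives the converse. □

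## 3. A partial converse for bounded utility

**Theorem 3.1.** *Let $U$ be bounded and $S\succeq_U\tilde S$.*

(a) $D(t)\ge0$ *for all* $t\le0$.

(b) *If $U$ has a linear piece, then* $\tilde S\le_{\rm cx}S$.

(c) *In any case,* $\hat U(1)\,\tilde S\le_{\rm cx}S$.

*Proof.* (a) Lemma 2.1 with $\lambda=-\mu t$ gives $\int D(t+v/\mu)\,\nu(\mathrm dv)\ge0$. As $\mu\to\infty$, the integral tends to $\bar uD(t)$ by dominated convergence.

(b) Let $v_1>0$ be an atom of $\nu$, and let $t\in\mathbb R$. For small $\mu$ we may take $\lambda=v_1-\mu t$, which gives $\int D(t+(v-v_1)/\mu)\,\nu(\mathrm dv)\ge0$. As $\mu\to0$, the integral tends to $\nu(\{v_1\})D(t)$.

(c) If $\hat U=0$, this is Jensen's inequality. Otherwise assume $U=\hat U$, and put $k=U(1)$. Taking $s=1$ in (2.1), and using $U\le U_0$, we get

$$(kv-1)_+\le\Psi(v)\le(v-1)_+ .$$

Hence, for $t>0$, Lemma 2.1 yields

$$\mathrm E(k\tilde S-t)_+\le t\,\mathrm E\Psi(\tilde S/t)\le t\,\mathrm E\Psi(S/t)\le\mathrm E(S-t)_+ .$$

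For $t\le0$, the inequality between the outer terms follows from (a) and $k\tilde S\le_{\rm cx}\tilde S$. □

## 4. Sharpness of the constants

The proof of part (c) used a single pair of multipliers for each $t>0$. We now show that all the other pairs together cannot improve the constant.

**Theorem 4.1.** *Let $W$ be bounded with $W'(0)<\infty$, and let $0<k\le1$. Assume that either*

(i) *$U$ is bounded, has no linear piece, and $k>\inf_{s>0}\hat U(s)/\hat W(s)$, or*

(ii) *$U$ is unbounded.*

*Then there are scores $S,\tilde S$ such that $S\succeq_U\tilde S$ holds and $S\succeq_Wk\tilde S$ fails. The score $\tilde S$ takes two values. If $U$ is regular, then $S$ can be chosen to take three values.*

*Proof.* We assume $W=\hat W$, and for $U$ that $\bar u\in\{1,\infty\}$ and $v_0\in\{0,1\}$. Then $0\le\Psi_W(v)\le(v-1)_+$, and $\Psi_W(v)\to\infty$ as $v\to\infty$. The following construction serves for bounded $U$ and for regular $U$. The remaining utility functions are treated in Case 3.

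We first choose $r>1$, $\theta>0$ and $\delta\in(0,\frac12]$ such that

$$\theta<\Psi_W(kr), \tag{4.1a}$$

$$\theta':=\int\big(r-(1-\delta)v\big)_+\,\nu(\mathrm dv)<\theta\bar u\quad\text{if }v_0=1. \tag{4.1b}$$

If $v_0=0$, or if $U$ is regular and unbounded, then any large $r$ and small $\theta$ will do. If $v_0=\bar u=1$, pick $s>0$ with $U(s)<kW(s)$. Then $U(s)<1$, and $r=\varphi(U(s))$ satisfies

$$\Psi(r)=rU(s)-s<krW(s)-s\le\Psi_W(kr).$$

In particular, $r>1$. Take $\theta$ strictly between $\Psi(r)$ and $\Psi_W(kr)$. Since $\theta'\to\Psi(r)$ as $\delta\to0$, (4.1b) holds for small $\delta$.

The scores depend on a number $L\ge2$, on radii $R_j\ge1$, and on weights $q_j\ge0$ with $\sum_jq_j=1$, all to be specified. A small $\varepsilon>0$ will be chosen last. Let $\tilde S$ equal $r$ with probability $\varepsilon$, and $-\varepsilon r/(1-\varepsilon)$ otherwise. Let $S$ take each of the values $\pm R_j$ with probability $\varepsilon\theta q_j/R_j$. The remaining probability is divided between $-L$ and $1$ in the ratio $1:L$. Both variables are integrable with mean zero, and

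$$\mathrm E\Psi_W(S)\le\varepsilon\theta<\varepsilon\Psi_W(kr)=\mathrm E\Psi_W(k\tilde S).$$

By Lemma 2.1, $S\succeq_Wk\tilde S$ fails. It remains to arrange condition (c) of that lemma for $U$.

Let $\Lambda$ be the function $\pi$ of the mean zero distribution on $\{-L,1\}$. It is continuous, positive on $(-L,1)$, and zero elsewhere. Put

$$w(t)=\theta\sum_jq_j\,(1-|t|/R_j)_+,\qquad \chi(t)=(r-t_+)\,\mathbb 1_{[-1,r]}(t).$$

For small $\varepsilon$ we have $\pi_S\ge\frac12\Lambda+\varepsilon w$ and $\pi_{\tilde S}\le\varepsilon\chi$. Hence

$$D\ge\tfrac12\Lambda+\varepsilon(w-\chi). \tag{4.2}$$

In particular, $\int w\,\mathrm d\tau\ge\int\chi\,\mathrm d\tau$ is sufficient for $\int D\,\mathrm d\tau\ge0$.

The measure $\tau=\tau_{\lambda,\mu}$ is the image of $\nu$ under

$$v\mapsto t_0+\sigma(v-v_0),\qquad\text{where }\sigma=1/\mu,\quad t_0=(v_0-\lambda)/\mu\le\sigma v_0.$$

If $t_0\ge1-\delta$, then necessarily $v_0=1$ and $\sigma\ge t_0$, so that $t_0+\sigma(v-1)\ge(1-\delta)v$ for $v\ge1$. Since $\chi(t)\le(r-t)_+$, we conclude that

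$$\int\chi\,\mathrm d\tau\le\theta'\quad\text{whenever }t_0\ge1-\delta. \tag{4.3}$$

*Case 1: $U$ is bounded.* Here $\nu$ is a probability measure without atoms. Put $N=\max\{\sigma,|t_0|\}$, and let $\omega(x)$ be the supremum of $\tau([-1,r])$ over all $(\lambda,\mu)$ with $N\ge x$.

We claim that $\omega(x)\to0$ as $x\to\infty$. Indeed, $\tau([-1,r])$ is the $\nu$-measure of an interval of length $(r+1)/\sigma$, whose distance from $v_0$ is at least $(|t_0|-r)/\sigma$. Any sequence with $N\to\infty$ has a subsequence along which either $\sigma\to\infty$, or $\sigma$ is bounded and $|t_0|\to\infty$. In the first case the lengths tend to zero, and in the second case the distances tend to infinity. In both cases the measures tend to zero.

Choose $\eta\in(0,1)$, subject to $\theta(1-\eta)^2\ge\theta'$ if $v_0=1$. Choose $M\ge1$ with $\nu([v_0,v_0+M-1])\ge1-\eta$. Then $\tau([-MN,MN])\ge1-\eta$ for all $(\lambda,\mu)$. Next choose $1\le N_1<N_2<\dots\to\infty$ with

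$$r\,\omega(N_j)\le\theta(1-\eta)^22^{-j},$$

and set $q_j=2^{-j}$, $R_j=MN_j/\eta$, and $L=N_1+1$. For $|t|\le MN_j$ we have $w(t)\ge\theta(1-\eta)\sum_{i\ge j}2^{-i}$. Thus

$$\int w\,\mathrm d\tau\ge\theta(1-\eta)^2\,2^{1-j}\quad\text{whenever }N\le N_j. \tag{4.4}$$

There are three possibilities.

If $N_j<N\le N_{j+1}$ for some $j$, then (4.4) gives $\int w\,\mathrm d\tau\ge r\,\omega(N_j)\ge\int\chi\,\mathrm d\tau$.

If $N\le N_1$ and $t_0\ge1-\delta$, then (4.3) and (4.4) give $\int w\,\mathrm d\tau\ge\theta'\ge\int\chi\,\mathrm d\tau$.

If $N\le N_1$ and $t_0<1-\delta$, then

$$\tau([-N_1,\,1-\delta/2])\ge\nu\big([v_0,\,v_0+\delta/(2N_1)]\big)>0 .$$

So $\int\Lambda\,\mathrm d\tau$ has a positive lower bound which is independent of $\lambda,\mu,\varepsilon$, while $\int\chi\,\mathrm d\tau\le r$. By (4.2), one sufficiently small $\varepsilon$ gives $\int D\,\mathrm d\tau\ge0$ for all these pairs as well.

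*Case 2: $U$ is regular.* We use a single radius $R$ and put $L=R$, so that $S$ takes the values $-R,1,R$. All integrals below are finite, since the integrands have compact support and $\tau$ is locally finite. If $t_0\ge r$, then $\int\chi\,\mathrm d\tau=0$ and there is nothing to prove.

Let $1-\delta\le t_0<r$, so that $v_0=1$. Put $\sigma_0=\max\{r,\,2K^2r^2/\theta\}$. If $\sigma\le\sigma_0$, then

$$\int w\,\mathrm d\tau\ge\theta\int\Big(1-\frac{r+\sigma_0(v-1)}R\Big)_+\nu(\mathrm dv).$$

The right hand side tends to $\theta\bar u$ as $R\to\infty$. By (4.1b) we can fix $R\ge2(r+\sigma_0)$ such that it exceeds $\theta'$, and (4.3) applies. (For $v_0=0$ we simply fix $R=2$.)

If $\sigma>\sigma_0$, then by (2.2) the density of $\tau$ on $(t_0,t_0+\sigma_0]$ lies between $\rho(2)/(K\sigma)$ and $K\rho(2)/\sigma$. This interval contains $(t_0,r]$, and $w\ge\theta/2$ on it. Hence

$$\int w\,\mathrm d\tau\ge\frac{\theta\sigma_0\rho(2)}{2K\sigma}\ge\frac{Kr^2\rho(2)}\sigma\ge\int\chi\,\mathrm d\tau .$$

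Finally, let $t_0<1-\delta$. On $[1-\delta,r]$ the density of $\tau$ is $\mu\rho(\lambda+\mu t)$. Since $\lambda\ge0$, the argument $\lambda+\mu t$ varies there by a factor of at most $2r$. So the density varies by a factor of at most $K^m$, where $m$ is an integer with $2^m\ge2r$. It follows that

$$\tau([1-\delta/2,\,r])\le\frac{2rK^m}\delta\,\tau([1-\delta,\,1-\delta/2]). \tag{4.5}$$

Let $d>0$ be the minimum of $\Lambda$ on $[-1,1-\delta/2]$. For small $\varepsilon$, (4.2) shows that $D\ge d/4$ on this interval, $D\ge-\varepsilon r$ on $[1-\delta/2,r]$, and $D\ge0$ elsewhere. By (4.5), $\int D\,\mathrm d\tau\ge0$ as soon as also $\varepsilon\le d\delta/(8r^2K^m)$.

*Case 3: $U$ is unbounded and otherwise arbitrary.* We use the device of extreme payments on rare events, due to Mirrlees (1999). Let $\tilde S=\pm r$ with equal probabilities, where $\Psi_W(kr)>2$. For $j\ge1$, let $S$ take the value $x_j=2(1+\Phi(4^j))$ with probability $p_j=2^{-j}/x_j$. Put the remaining probability on the negative point which makes the mean zero. Then

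$$\mathrm E\Psi_W(S)\le\mathrm ES_+=1<\mathrm E\Psi_W(k\tilde S),$$

so $S\succeq_Wk\tilde S$ fails.

For any $\alpha$ and any $\beta\ge0$, the contract $f_j=\alpha_++2^j\beta\,\mathbb 1_{\{S=x_j\}}$ is feasible. For large $j$ its cost is at most $\Phi(\alpha_+)+p_j\Phi(4^j)$, which tends to $\Phi(\alpha_+)$. By Jensen's inequality, no score has a cost below $\Phi(\alpha_+)$. Hence $S\succeq_U\tilde S$. □

**Theorem 4.2.** *Formula* (1.4) *holds for every utility function $U$. In particular, $\succeq_U$ coincides with the convex order on integrable scores if and only if $U$ is bounded and has a linear piece.*

*Proof.* By Lemma 2.2, the lower bounds follow from Theorem 3.1, and the upper bounds from Theorem 4.1 with $W=U_0$. Here we use

$$\inf_{s>0}\hat U(s)/\min\{s,1\}=\hat U(1),$$

which holds because $\hat U$ is concave and nondecreasing. Finally, $\hat U(1)=1$ forces $\hat U=U_0$. So $\hat U(1)<1$ if $U$ has no linear piece. □

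**Remark.** In Cases 1 and 2 the scores satisfy all the assumptions of the duality theorem of Budde & Gaffke (1999). This is not claimed in Case 3. For regular $U$, the examples are realized by the affine families (2.3). Thus, for these agents, the constants cannot be improved by assuming finitely many signals, monotone likelihood ratios, or validity of the first order approach.

## 5. Agents with hyperbolic absolute risk aversion

For $h>0$ let $U_h$ solve $U'=(1-U)^h$, $U(0)=0$, i.e.,

$$U_h(s)=1-\big(1+(h-1)s\big)_+^{1/(1-h)}\quad(h\ne1),\qquad U_1(s)=1-e^{-s}.$$

Up to units, these are the bounded utility functions with hyperbolic absolute risk aversion, without a wage ceiling below satiation. Quadratic utility has $h=1/2$. Constant relative risk aversion $\gamma>1$, with any positive minimum wage, has $h=\gamma/(\gamma-1)$. The limit as $h\to0$ is $U_0$.

We have $\varphi(u)=(1-u)^{-h}$, so $\nu$ has the density $h^{-1}v^{-1-1/h}$ on $(1,\infty)$. Hence $U_h$ is regular, $U_h=\hat U_h$, and $U_h$ decreases in $h$. Theorem 4.2 gives $\kappa(U_h)=U_h(1)$, as listed in the introduction.

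For this family we can state exactly to what the convex order may be weakened.

**Theorem 5.1.** *Let $g,h>0$.*

(a) *$S\succeq_{U_h}\tilde S$ holds if and only if*

$$D(t)\ge0\quad\text{for all }t\le0, \tag{5.1a}$$

$$\int_x^\infty D(t)\,t^{-1-1/h}\,\mathrm dt\ge0\quad\text{for all }x>0. \tag{5.1b}$$

(b) *If $g\ge h$, then $S\succeq_{U_h}\tilde S$ implies $S\succeq_{U_g}\tilde S$.*

(c) $\kappa(U_h,U_g)=\inf_{s>0}U_h(s)/U_g(s)$.

*Proof.* Condition (5.1a) is necessary by Theorem 3.1(a). Condition (5.1b) is condition (c) of Lemma 2.1 for $\lambda=0$, $\mu=1/x$.

Now assume (5.1a) and (5.1b), and let $g\ge h$. We show that $S\succeq_{U_g}\tilde S$, which proves both (a) and (b). For $U_g$, the measure $\tau_{\lambda,\mu}$ has a density proportional to $(\lambda+\mu t)^{-1-1/g}$ on $(t_0,\infty)$, where $t_0=(1-\lambda)/\mu$. By (5.1a), the negative half line contributes a nonnegative amount to $\int D\,\mathrm d\tau_{\lambda,\mu}$. On the positive half line the density is proportional to $m(t)\,t^{-1-1/h}$, where

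$$m(t)=\mathbb 1_{\{t>t_0\}}\Big(\frac t{\lambda+\mu t}\Big)^{1+1/g}t^{1/h-1/g}.$$

This function is nondecreasing and left continuous, with $m(0+)=0$. Since $D$ is bounded and $\tau_{\lambda,\mu}$ is finite, Fubini's theorem gives

$$\int_0^\infty D(t)\,m(t)\,t^{-1-1/h}\,\mathrm dt=\int_{(0,\infty)}\Big(\int_x^\infty D(t)\,t^{-1-1/h}\,\mathrm dt\Big)\mathrm dm(x)\ge0 .$$

Thus Lemma 2.1 applies.

To prove (c), denote the infimum by $k$. If $g\ge h$, then $k=1$ and the assertion is (b). Let $g<h$. From $kU_g\le U_h\le U_g$ and (2.1) we get $\Psi_{U_g}(kv)\le\Psi_{U_h}(v)\le\Psi_{U_g}(v)$. So $S\succeq_{U_h}\tilde S$ implies, for all $\mu>0$,

$$\mathrm E\Psi_{U_g}(\mu k\tilde S)\le\mathrm E\Psi_{U_h}(\mu\tilde S)\le\mathrm E\Psi_{U_h}(\mu S)\le\mathrm E\Psi_{U_g}(\mu S).$$

This is (5.1b) for the pair $S,k\tilde S$ and the parameter $g$. Condition (5.1a) for this pair follows from $k\tilde S\le_{\rm cx}\tilde S$. Hence $\kappa(U_h,U_g)\ge k$ by (a). The reverse inequality follows from Theorem 4.1. □

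For example, a ranking which is valid under constant absolute risk aversion is valid without loss under constant relative risk aversion $2$. In the opposite direction, the best factor is

$$\inf_{s>0}\frac s{(1+s)(1-e^{-s})}\approx0.770 .$$

## 6. Failure of the converse for two tasks

With two tasks, $S$ takes values in $\mathbb R^2$, and (1.1c) is a vector equation with $\beta\ge0$ componentwise. We fix the utility function

$$W(s)=\min\{s,\ (1+s)/2,\ 2\},$$

so that $\Phi_W(u)=u+(u-1)_+$ on $[0,2]$.

**Theorem 6.1.** *Let $U$ be regular or equal to $U_0$, and let $0<k\le1$. There are two-task scores $S,\tilde S$, each on three signals, such that*

$$c_U(S;\alpha,\beta)\le c_U(\tilde S;\alpha,\beta)\quad\text{for all }\alpha\in\mathbb R,\ \beta\ge0,$$

*whereas $c_W(S;1,k\beta)>c_W(\tilde S;1,\beta)$ for all sufficiently small $\beta\ge0$, $\beta\ne0$.*

*Proof.* For regular $U$ put $C=1+2K^2$. We first show that

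$$\varphi(u+C\ell)-\varphi(u)\ge2\big(\varphi(u+\ell)-\varphi(u)\big)\quad\text{if }u\ge0,\ \ell>0,\ u+C\ell<\bar u. \tag{6.1}$$

The function $\varphi$ is the inverse of the distribution function of $\nu$. Write $v=\varphi(u)$ and $v+d=\varphi(u+\ell)$, so that $\nu([v,v+d])=\ell$. By (2.2),

$$\nu([v+d,v+2d])\le K\rho(v+d)\,d\le2K^2\,\nu([v+d/2,v+d])\le2K^2\ell .$$

Thus $\nu([v,v+2d])\le C\ell$, which gives (6.1). For $U=U_0$ we just put $C=3$.

Choose an integer $j$ with $2^j-1>24/k$, and set

$$R=4C^j,\qquad p=\frac2{R(2^j-1)}\le\frac16 .$$

Give the three signals equal probabilities in the first system, and the probabilities $p,1-2p,p$ in the second. For $\beta\in\mathbb R^2$ put $y=\beta_1+\beta_2$, and define two functions of the signal by

$$X_\beta=(-\beta_1,\ \beta_1-\beta_2,\ \beta_2),\qquad \tilde X_\beta=R\,\Big(-y,\ -\frac{p\beta_2}{1-2p},\ y+\beta_2\Big).$$

The maps $\beta\mapsto X_\beta$ and $\beta\mapsto\tilde X_\beta$ are linear bijections onto the functions with mean zero in the respective system. Taking dual bases, we obtain scores $S,\tilde S$ with $\mathrm E(X_\beta S)=\mathrm E(\tilde X_\beta\tilde S)=\beta$. The only functions with mean $x$ and incentive $\beta$ are then $x+X_\beta$ and $x+\tilde X_\beta$, respectively. For $\beta\ge0$,

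$$|X_\beta|\le y,\qquad\mathrm E(X_\beta)_+\ge\frac y6,\qquad\mathrm E(\tilde X_\beta)_+\le2pRy=\frac{4y}{2^j-1}. \tag{6.2}$$

The case $\beta=0$ is trivial. Let $\beta\ge0$ with $y>0$, and let $x+\tilde X_\beta$ be a contract of finite cost for $U$. Then $Ry\le x\le\bar u-Ry$, so $x+X_\beta$ takes values in $(0,\bar u)$. We show that it is not more expensive. For $U=U_0$ both costs equal $x$. For regular $U$ put

$$B(z)=\Phi(x+z)-\Phi(x)-\varphi(x)z\ge0,\qquad\Delta=\varphi(x+y)-\varphi(x-y).$$

The two costs are $\Phi(x)+\mathrm EB(X_\beta)$ and $\Phi(x)+\mathrm EB(\tilde X_\beta)$. By (6.2), $\mathrm EB(X_\beta)\le y\Delta$. Applying (6.1) $j$ times, with $u=x-y$ and initially $\ell=2y$, gives $\varphi(x+Ry/2)\ge\varphi(x-y)+2^j\Delta$. Since $\tilde X_\beta\ge Ry$ with probability $p$, we obtain

$$\mathrm EB(\tilde X_\beta)\ge p\,\frac{Ry}2\,\big(\varphi(x+Ry/2)-\varphi(x)\big)\ge p\,\frac{Ry}2\,(2^j-1)\Delta=y\Delta .$$

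This proves the first assertion.

If $0<y\le1/(2R)$, the contract $1+\tilde X_\beta$ takes values in $[0,2]$. By (6.2), its cost for $W$ is at most $1+4y/(2^j-1)<1+ky/6$. Under $S$, any contract which is feasible for $(1,k\beta)$ has the form $x+kX_\beta$ with $x\ge1$. By (6.2), it costs at least $1+ky/6$. □

**Remark.** For bounded $U$, the losses in Sections 4 and 6 depend on the standard assumption that effort is costly, $\beta\ge0$. To see this, let $\bar u=1$, and suppose that the cost comparison holds for $\beta$ of arbitrary signs. Let $\tilde f$ take values in a compact subset of $(0,1)$. The comparison, applied to $\tilde f$ and to $1-\tilde f$, yields contracts $f_1,f_2$ under $S$ with values in $[0,1]$. They have the same respective incentives and no smaller means. A mixture of $f_1$ and $1-f_2$ then has exactly the mean and the incentive of $\tilde f$. Up to closure, this is the zonotope inclusion considered by Chen (2025) and Xia (2025).

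## 7. Conclusions

For one task, formula (1.4) measures how far the convex order hypothesis of Kim (1995) and Budde & Gaffke (1999) is from being necessary for a given agent. Among integrable scores, it is necessary precisely when the utility function is bounded and has a linear piece. Any other bounded utility function enforces the convex order inequalities at negative thresholds exactly, and those at positive thresholds up to the factor $\hat U(1)$. An unbounded utility function enforces no positive multiple of the order.

With two tasks and nonnegative marginal disutilities, a cost ranking for one regular agent guarantees no positive share of the incentives for all other agents. The same is true of the risk neutral agent with a wage ceiling, although for one task this agent's ranking is valid for everyone. We have not determined the corresponding two-task constant for the remaining utility functions.
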